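# The Size of Clause Summaries in Data-Aware Sensitivity Analysis for Decision Tree Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

A sensitivity counterexample for a tree ensemble says little unless it resembles real data. Varshney et al. (ICLR 2026) steer a solver towards such counterexamples with a product-of-marginals objective and a *clause summary*, a list of empty boxes that the search must avoid. We ask how large a summary must be to turn this heuristic into a guarantee: if some counterexample lies within Euclidean distance $r$ of the data, the search should return one within $Cr$, with probability $0.9$. The summary may be random and have clauses of any width, but it is chosen without seeing the leaf values. The objective may be any fixed product function.

For $N\ge2$ training points and $d$ insensitive features with finite domains, we show that the worst-case number of clauses is
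$$N^{1+o(1)}\,d^{(1/8+o(1))\log_C d}\qquad\text{when } C\to\infty \text{ and } C=d^{o(1)}.$$
The lower bound holds throughout $2\le C\le d^{1/5}$, even for decision stumps and data on a line. Hence polynomial size is possible exactly when $C\ge d^{\Omega(1)}$. The upper bound is existential and may use thresholds absent from the ensemble. We also show that the exponent of $N$ exceeds $1$ for every fixed $C$, and that deterministic summaries can need $2^{\Omega(d)}$ clauses for every fixed $C$.

## 1 Introduction

Tree ensembles make many decisions about people, and auditors want to know whether a protected feature alone can reverse one of them. A sensitivity verifier looks for two inputs that differ only in such features and receive confident, opposite predictions. An unguided solver may answer with inputs unlike anything in the training set.

Varshney et al. (2026) propose two remedies. They maximize a product of empirical marginals, and they forbid *cavities*, which are boxes containing no training point. Each cavity becomes one clause in a mixed-integer linear program (MILP). With at most 1500 clauses of width at most three, the combination lowers the mean $\ell_2$ distance to the data from $0.57$ to $0.17$ on their benchmarks.

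How much can more clauses, wider clauses or a better product objective achieve? Closeness alone is cheap, since $O(Nd)$ cavities can exclude everything except the $N$ training points. That reduces verification to testing on the training set, and it loses counterexamples just beside the data. A useful summary must keep nearby counterexamples while stopping distant ones from being returned.

Write $s(N,d,C)$ for the worst-case number of clauses needed to do both within a factor $C$ (Definition 3.1). Our contributions are as follows.

- For $N\ge2$ and $2\le C\le d^{1/5}$, we prove $s(N,d,C)\ge N\,d^{(1/8-o(1))\log_C d}$. In particular, for fixed $k\ge1$, a budget of $d^k$ clauses *per training point* cannot guarantee a factor below $d^{1/(8k)-o(1)}$.
- We prove a matching upper bound, including the constant $1/8$, when $C\to\infty$ and $C=d^{o(1)}$. It holds for every data set and depends on $N$ as $N^{1+o(1)}$.
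- For fixed $C$, we show that $N^{1+\Omega(1/C^2)}$ clauses can be necessary with only $O(\log N)$ features.
- The summaries of Varshney et al. are deterministic, use only the ensemble's thresholds, and have bounded width. For fixed $C$ and their objective, each of the first two restrictions alone forces exponential size in the worst case. The third rules out every finite factor.

**Related Work.** Ahmad et al. (2025) studied sensitivity verification for tree ensembles, and the MILP of Varshney et al. extends that of Kantchelian et al. (2016). Naik et al. (2026) study a quantitative version of sensitivity. We know of no earlier bound relating the size of a summary to the distance of the counterexamples it admits.

The closest precedent for our lower bound is due to Viola (2009): a narrow DNF that accepts every heavy string also accepts most random light strings. That argument builds on Segerlind et al. (2004); see also Cook (2020). Lemma 3.3 is a version that counts only positive literals, which we apply to sparse strings. Theorem 3.6 combines random restrictions (Subbotovskaya, 1961) with Occam's razor (Blumer et al., 1987).

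In the upper bound, certifying the size of a set through hash collisions goes back to Sipser (1983). Grouping coordinates by magnitude is standard in norm estimation (Indyk and Woodruff, 2005). Andoni et al. (2018) combine Cheeger's inequality with minimax to partition space for near neighbour search, and we follow that plan with an entropy version of the sweep argument. Axis-parallel trees that assign points to nearby centres also appear in explainable clustering (Dasgupta et al., 2020; Makarychev and Shan, 2022). Neither setting requires covering all distant points by boxes, which is the source of our quasi-polynomial factor.

**Organization of the Paper.** Section 2 fixes notation. Section 3 defines the guarantee and proves the general lower bounds, and Section 4 treats restricted summaries. Section 5 gives the construction, Section 6 covers multi-class ensembles, and Section 7 concludes.

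## 2 Preliminaries

An input is a pair $(z,v)$, where $v$ holds the sensitive features and $z$ holds the other $d$ features. We assume $z\in\mathcal Z=\mathcal Z_1\times\dots\times\mathcal Z_d$, where each $\mathcal Z_i\subset\mathbb R$ is finite, for example the set of floating-point numbers. Our upper bound does not depend on the sizes of these sets.

The raw score $\mathcal E(z,v)$ of an ensemble is the sum of its trees' outputs. Fix a raw confidence threshold $\delta>0$. We identify a counterexample pair with its shared part $z$, so the set of counterexamples is
$$\mathrm{Sens}(\mathcal E)=\{z:\ \mathcal E(z,v)\ge\delta\text{ and }\mathcal E(z,v')\le-\delta\text{ for some }v,v'\}.$$

Let $\mathcal D\subseteq\mathcal Z$ be the nonempty training set, projected onto the insensitive features. Distances are Euclidean and use these features only. A *box* is a subset of $\mathcal Z$ given by one interval per coordinate. Its *width* is the number of coordinates it restricts. A *cavity* is a box disjoint from $\mathcal D$. A point is *pruned* by a family $\Sigma$ of boxes if it lies in one of them, and it *survives* otherwise.

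A *product utility* is a function $u(z)=\prod_i u_i(z_i)$ with all $u_i\ge0$. The product of marginals is one example. The *data-aware search* maximizes $u$ over the surviving points of $\mathrm{Sens}(\mathcal E)$.

We identify strings in $\{0,1\}^n$ with sets. Boxes in $\{0,1\}^n$ are called subcubes. Entropies are in nats.

## 3 Approximate Summaries and Hardness

Given $r>0$ and $C\ge1$, call a point *near* if its distance to $\mathcal D$ is at most $r$, and *far* if that distance exceeds $Cr$.

**Definition 3.1.** A *$C$-approximate summary* of $\mathcal D$ at radius $r$ consists of a fixed product utility $u$ and a random family $\Sigma$ of cavities, with the following property. For every ensemble that has a near counterexample, with probability at least $0.9$ the data-aware search is feasible and none of its optimal solutions is far.

The *size* of the summary is the largest possible value of $|\Sigma|$. We write $s(N,d,C)$ for the least size that suffices for every $\mathcal Z$, every $\mathcal D$ with at most $N$ points, and every $r$.

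Our lower bounds use only stump ensembles with one Boolean sensitive feature. These ensembles all have the same guards, so the summary may know everything about the ensemble except its leaf values. In this section the guards separate all points of $\mathcal Z$. Thus the distance to a counterexample *region*, which Varshney et al. report, equals the distance to a point.

The bounds in this section never use that the boxes are empty. They therefore also cover clauses that mention the sensitive feature: imposed on both members of a pair, such a clause acts on $z$ as a single box.

A *slab* is a set of the form $\{z:\alpha\le\sum_iG_i(z_i)\le\beta\}$, with $\alpha\le\beta$ and arbitrary real functions $G_i$.

**Lemma 3.2.** *Every $C$-approximate summary satisfies the following.*

*(a) Each near point survives with probability at least $0.9$.*

*(b) Let $y$ be near, and let $K$ be a set of far points, each with utility at least $u(y)$. If $\{y\}\cup K$ is a slab, then with probability at least $0.9$ all of $K$ is pruned.*

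*Moreover, every two-point subset of $\{0,1\}^d$ is a slab.*

*Proof.* Each $G_i$ is a sum of stumps, one per threshold of $\mathcal Z_i$. For $v\in\{0,1\}$, the stump ensemble
$$\mathcal E(z,v)=\sum_iG_i(z_i)-\frac{\alpha+\beta}2+(2v-1)\Big(\delta+\frac{\beta-\alpha}2\Big)$$
has the given slab as its set of counterexamples.

A singleton $\{y\}$ is the slab $\sum_i[z_i\ne y_i]=0$, which gives (a). In (b), if any point of $K$ survives, then the best survivor in $K$ is a far optimal solution.

Finally, let $y,y'\in\{0,1\}^d$ differ exactly on $I$. Pick $i_0\in I$ and put $f_i=[z_i\ne y_i]$. The equation $\sum_{i\in I}(f_i-f_{i_0})+2d\sum_{i\notin I}f_i=0$ defines $\{y,y'\}$. ∎

The next lemma shows that pruning all heavy strings, while sparing typical light ones, takes many subcubes.

**Lemma 3.3.** *Let $T,h>0$, $q=(T+2h)/n\le1$ and $\kappa\in(0,1)$, and let $L\ge1$ be an integer. Suppose a family of subcubes of $\{0,1\}^n$ prunes every string of weight at least $T$. Let $s'$ be the number of its members that fix more than $L$ coordinates to $1$. If $a$ has independent coordinates of mean $\kappa q$, then*
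$$\Pr[a\text{ survives}]\le s'q^{L+1}+\frac{qn}{h^2}+\exp(-\kappa^Lh/L).$$

*Proof.* Sample a set $S$ by including each coordinate with probability $q$. Obtain $a$ by keeping each element of $S$ with probability $\kappa$.

Call the coordinates that a subcube fixes to $1$ its *positive part*. The probability that $S$ contains a positive part of size greater than $L$ is at most $s'q^{L+1}$. By Chebyshev's inequality, $\Pr[|S|<T+h]\le qn/h^2$. Fix an $S$ for which neither event occurs.

We reveal $a$ in rounds, maintaining a set $c$ with $a\subseteq c\subseteq S$. Initially $c=S$. While $|c|\ge T$, choose a subcube of the family containing $c$. Its positive part $P$ lies in $S$, so $|P|\le L$. Reveal $a$ on $P$.

- If $P\subseteq a$, stop. Since $P\subseteq a\subseteq c$, the subcube contains $a$.
- Otherwise, delete $P\setminus a$ from $c$ and continue.

Every previously revealed element that remains in $c$ belongs to $a$. Hence each round stops with conditional probability at least $\kappa^L$. A round deletes at most $L$ elements, so $a$ can survive only if at least $h/L$ rounds pass without stopping. This has probability at most $(1-\kappa^L)^{h/L}$. ∎

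We embed this situation in data whose features are perfectly correlated. Let $d\ge6$ and
$$\mathcal Z=\{1,\dots,N\}^d,\qquad \mathcal D=\{(k,\dots,k):1\le k\le N\},\qquad n=\lceil d/2\rceil-1.$$
For $1\le j\le N/2$, let $Q_j=\{2j-1,2j\}^d$.

**Lemma 3.4.** *Consider a $C$-approximate summary of this data set with $T:=C^2r^2<n$. Each $Q_j$ has a face $\Phi_j\cong\{0,1\}^n$ such that:*

*(i) each $a\in\Phi_j$ with $|a|\le r^2-1$ survives with probability at least $0.9$;*

*(ii) with probability at least $0.9$, every $a\in\Phi_j$ with $|a|\ge T$ is pruned.*

*Proof.* To *flip* a coordinate is to exchange the values $2j-1$ and $2j$. For one of the two training points $y\in Q_j$, there is a set $I$ of $n+1$ coordinates $i$ at which flipping does not decrease $u_i$. Fix $i_0\in I$. Let $\Phi_j$ consist of the points obtained from $y$ by flipping $i_0$ and a subset $a\subseteq I\setminus\{i_0\}$.

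Such a point has utility at least $u(y)$. Its squared distance to $y$ is $|a|+1$. Its squared distance to any other training point is at least $d-|I|\ge n>T$. Thus (i) follows from Lemma 3.2(a), and all points of $K=\{a\in\Phi_j:|a|\ge T\}$ are far.

For (ii), it remains to show that $\{y\}\cup K$ is a slab. Define the contributions $G_i$ as follows.

- Coordinate $i_0$ contributes $n$ if unflipped and $-T$ if flipped.
- Each other coordinate of $I$ contributes $0$ if unflipped and $1$ if flipped.
- A coordinate outside $I$ contributes $0$ if it agrees with $y$.
- Every remaining value of any coordinate contributes $3n$.

The sum lies in $[0,n]$ exactly on $\{y\}\cup K$. ∎

**Theorem 3.5.** *For $N\ge2$ and $2\le C\le d^{1/5}$,*
$$s(N,d,C)\ge N\,d^{(1/8-o(1))\log_Cd},$$
*where $o(1)\to0$ as $d\to\infty$, uniformly in $N$ and $C$.*

*Proof.* Use the data set above with $T=\sqrt d$, so that $r^2=T/C^2\ge d^{1/10}$. Set
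$$h=\frac T{\ln d},\qquad q=\frac{T+2h}n,\qquad \kappa=\Big(1-\frac1{\ln d}\Big)\frac{r^2}{qn},\qquad L=\Big\lfloor\log_{1/\kappa}\frac h{\ln^2d}\Big\rfloor .$$
Then $q=\Theta(d^{-1/2})$ and $\kappa=(1-o(1))/C^2$. For large $d$ we have $1\le L\le\ln d$ and $\kappa^Lh\ge\ln^2d$. Hence the last two terms in Lemma 3.3 are $o(1)$.

Let $s_j$ count the boxes of $\Sigma$ that meet $Q_j$ without containing it. Draw $a\in\Phi_j$ as in Lemma 3.3, independently of $\Sigma$. Its expected weight is $(1-1/\ln d)r^2$, so Chebyshev's inequality gives $|a|\le r^2-1$ with probability $1-o(1)$.

By Lemma 3.4, with probability at least $0.8-o(1)$, the point $a$ survives and the event in (ii) holds. Applying Lemma 3.3 to each $\Sigma$ for which that event holds gives
$$0.8-o(1)\le \mathbb E[s_j]\,q^{L+1}+o(1).$$

A box that meets $Q_{j'}$ and $Q_{j''}$ contains every $Q_j$ with $j'<j<j''$. Therefore $\sum_js_j\le2|\Sigma|$. There are $\lfloor N/2\rfloor\ge N/3$ cubes, so the size is at least $\frac N9q^{-(L+1)}$ for large $d$. Finally,
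$$(L+1)\ln\frac1q\ \ge\ \frac{(\frac12-o(1))\ln d}{(2+o(1))\ln C}\cdot\Big(\frac12-o(1)\Big)\ln d=\Big(\frac18-o(1)\Big)\frac{\ln^2d}{\ln C}.\qquad∎$$

For the product of marginals, the failure need not come from ties. If each even training point is listed twice, every flip in Lemma 3.4 strictly increases the utility.

A different obstruction prevents linear dependence on $N$.

**Theorem 3.6.** *Fix $C\ge1$. For all sufficiently large $N$ and $d=\lceil10\log_2N\rceil$, we have $s(N,d,C)\ge N^{1+1/(120C^2)}$, even when $\mathcal Z=\{0,1\}^d$.*

*Proof.* Draw $N'=N-2$ independent uniform points $y_k\in\{0,1\}^d$. Define the *advantage* of a family of subcubes as the fraction of $\{0,1\}^d$ that it prunes, minus the fraction of the $y_k$ that it prunes.

By Hoeffding's inequality, a fixed family has advantage at least $0.1$ with probability at most $e^{-N'/50}$. There are at most $4^{N'/100}$ families with at most $N'/(100d)$ members. We can therefore fix the $y_k$ so that all these families have advantage below $0.1$. Let $\mathcal D$ consist of the $y_k$ together with $\mathbf 0$ and $\mathbf 1$, and put $r^2=d/(4C^2)$. Consider a $C$-approximate summary of size $s$.

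*Claim. A uniform point is pruned with probability at least $0.45-o(1)$.*

For every $z$ with complement $\bar z$, we have $u(z)u(\bar z)=u(\mathbf 0)u(\mathbf 1)$. So at least half of all points have utility at least $\min\{u(\mathbf 0),u(\mathbf 1)\}$. All but a fraction $Ne^{-d/8}=o(1)$ of the points are far. Lemma 3.2(b), applied to two-point slabs, proves the claim.

Now let $\omega$ be a random map on $\{0,1\}^d$, chosen as follows. Each coordinate is selected independently with probability $1/(4C^2)$, and each selected coordinate is overwritten with a fair random bit. The same choices are used for all inputs. Let $\Sigma_\omega$ be the family of nonempty preimages $\omega^{-1}(R)$ for $R\in\Sigma$. These are subcubes.

The image of a uniform point is uniform, and each $\omega(y_k)$ is near with probability $1-o(1)$. By the claim and Lemma 3.2(a), the expected advantage of $\Sigma_\omega$ is at least $0.35-o(1)$. For large $N$, its advantage is thus at least $0.1$ with probability at least $0.2$. By the choice of the $y_k$,
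$$\mathbb E|\Sigma_\omega|\ge N'/(500d).$$

On the other hand, there are at most $(400e)^{d/200}=O(N^{0.51})$ subcubes of width at most $d/200$. A wider subcube has a nonempty preimage with probability at most
$$\Big(1-\frac1{8C^2}\Big)^{d/200}\le N^{-1/(111C^2)}.$$
Hence $N'/(500d)\le O(N^{0.51})+sN^{-1/(111C^2)}$, and the theorem follows. ∎

## 4 Restricted Clause Summaries

Definition 3.1 allows randomness, new thresholds and wide clauses. The procedure of Varshney et al. uses none of these. We show that each is needed.

**Theorem 4.1.** *Let $C\ge1$.*

*(a) If $d\ge6C^2$, there are a two-point data set and a radius for which every deterministic $C$-approximate summary has size at least $2^{d/(6C^2)-2}$.*

*(b) For even $d\ge4$, there are a data set of $d/2$ points, a radius and a set of guards with the following property. If a summary uses only these guards and the product of marginals, and is $C$-approximate for the stump ensembles with these guards, then its size is at least $2^{d/4-1}$. This holds even if distances are measured to counterexample regions.*

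*(c) For every $w\ge1$, there are a data set of $w+1$ points and a radius for which no summary with cavities of width at most $w$ and the product of marginals is $C$-approximate.*

*Proof.* (a) Apply Lemma 3.4 with $N=2$ and $r^2=\lfloor n/(2C^2)\rfloor\ge1$, so that $T\le n/2$. For a deterministic summary, both conclusions hold with certainty. By (i), every box meeting $\Phi_1$ fixes at least $r^2$ of its coordinates to $1$, and so covers at most a $2^{-r^2}$ fraction of it. By (ii), the boxes cover at least half of $\Phi_1$. The size is therefore at least $2^{r^2-1}$, and $n\ge d/3$ gives the stated bound.

(b) Let $\mathcal Z=\{0,1,M\}^d$, $r=\sqrt d$ and $M>Cr$. Split the coordinates into $d/2$ pairs. For each pair, take one training point equal to $M$ on that pair and $0$ elsewhere. The guards on $z$ are $z_i<1$. Regions then correspond to strings in $\{0,1\}^d$, with $1$ meaning $z_i\ge1$, and permitted boxes correspond to subcubes.

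A region with some pair equal to $11$ contains a near point. Every other region is at distance at least $M$ from the data. The all-ones region has the least utility. The proof of Lemma 3.2, applied to regions, shows that each region of the first kind survives with probability at least $0.9$. It also shows that each region of the second kind is pruned with probability at least $0.9$.

Choose $b$ uniformly among strings with exactly one $1$ in each pair. Obtain $b'$ by changing a uniformly random pair to $11$. A subcube that restricts at least $d/4$ pairs contains $b$ with probability at most $2^{-d/4}$. If $b$ lies in any other subcube, then $b'$ lies in that subcube with probability at least $1/2$. For a summary of size $s$, this gives
$$0.1\ge\Pr[b'\text{ is pruned}]\ge\tfrac12\big(0.9-s2^{-d/4}\big),$$
so $s\ge0.7\cdot2^{d/4}$.

(c) Let $\mathcal D$ be the unit vectors of $\{0,1\}^{w+1}$, and let $r<1/C$. A box of width at most $w$ that contains the origin also contains a unit vector. So the origin survives. It is far, and it maximizes the product of marginals. The guarantee thus fails for an ensemble that is sensitive everywhere. ∎

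## 5 An Improved Clause Summary

We now match Theorem 3.5. We first summarize a ball around one point, and then partition the space so that one ball per part is enough. Throughout, $d\ge2$.

### 5.1 Clauses for a Single Ball

For a real $A\ge2$ and an integer $J\ge1$, put
$$W=\exp\left(\frac{\ln^2\big(800JA^2d^{1+1/J}\big)}{4\ln A}\right).$$
The inequality $(x+y)^2\ge4xy$ gives $W\ge d^2\ge2d$.

**Lemma 5.1.** *For every centre $c$ and radius $\rho>0$, there is a random family of at most $2W$ boxes such that:*

*(i) every survivor is always within $5J\sqrt A\,\rho$ of $c$;*

*(ii) each point within $\rho$ of $c$ is pruned with probability at most $0.02$.*

*Proof.* Translate and scale so that $c=0$ and $\rho=1$. Start with the $2d$ boxes $\pm z_i>1$. For each level $j=1,\dots,J$, set
$$t=d^{j/J},\qquad L=1+\lceil\log_A(400Jt)\rceil,\qquad Q=\lceil eAt/L\rceil .$$
The *tokens* of this level are the conditions $\pm z_i\ge\sqrt{k/t}$, for all coordinates $i$, both signs and all integers $1\le k\le d^{1/J}$. Assign the tokens independently and uniformly to $Q$ buckets. For every $L$ tokens in a common bucket, add the box on which they all hold.

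We have $QL\ge eAt$ and $Q\le4At$. Among any $m$ tokens, the expected number of $L$-sets in a common bucket is therefore
$$\binom mLQ^{1-L}\le Q\Big(\frac m{At}\Big)^L\le\frac1{100J}\Big(\frac mt\Big)^L.\tag{1}$$

*Points in the ball.* A point with $\|z\|\le1$ avoids the first $2d$ boxes and satisfies at most $\sum_itz_i^2\le t$ tokens of level $j$. By (1) and a union bound over the levels, it is pruned with probability at most $0.01$.

*Survivors.* A survivor satisfies fewer than $QL$ tokens of level $j$. Since $L\le12Jt$, we have $QL\le eAt+L\le9JAt$. A coordinate with $d^{-j/J}\le z_i^2\le d^{-(j-1)/J}$ satisfies $\lfloor tz_i^2\rfloor\ge tz_i^2/2$ tokens. These coordinates thus contribute at most $18JA$ to $\|z\|^2$. Coordinates with $z_i^2<1/d$ contribute at most $1$ in total. Hence $\|z\|^2\le1+18J^2A\le25J^2A$.

*Size.* A level has at most $m=2d^{1+1/J}$ tokens, and $L\le\log_A(400JA^2t)$. Therefore
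$$L\ln\frac mt\le\frac{\ln(400JA^2t)\,\ln(2d^{1+1/J}/t)}{\ln A}\le\ln W .$$
By (1), the levels add at most $W/100$ boxes in expectation. If they add more than $W$, which has probability at most $0.01$, replace the whole family by the single box $\mathcal Z$. This preserves (i) and gives (ii). ∎

### 5.2 Partitioning the Input Space

We grow a tree whose guard outcomes are mostly determined by the nearest training point. The following lemma supplies the guards.

**Lemma 5.2.** *Let $X,Y$ be finitely supported real random variables, let $0$ be a median of $X$, and let $0<\theta\le1/2$. If $\mathbb E(X-Y)^2<\theta^2\,\mathbb EX^2$, then for some $\tau$ the bit $B_\tau=[X<\tau]$ is nonconstant and*
$$H(B_\tau\mid Y)\le60\,\theta\,H(B_\tau).$$

*Proof.* Put $V=\mathbb EX^2$. We ignore $\tau=0$ and the finitely many values taken by $X$ or $Y$. Let $p_\tau=\Pr[X/\tau>1]\le1/2$. All integrals below run over the $\tau$ with $p_\tau>0$.

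We have $\int2|\tau|p_\tau\,d\tau=V$ and $H(B_\tau)\ge p_\tau\ln(1/p_\tau)$. It therefore suffices to prove
$$\int2|\tau|\,\frac{H(B_\tau\mid Y)}{\ln(1/p_\tau)}\,d\tau\le60\,\theta V.\tag{2}$$

Let $\chi$ indicate that $\tau$ lies between $X$ and $Y$. Given $Y$, the bits $\chi$ and $B_\tau$ determine each other. For any positive function $\phi$ of $Y$, Gibbs' inequality with predicted probability $\phi/(1+\phi)$ for $\chi=1$ gives
$$H(B_\tau\mid Y)\le\mathbb E\big[\phi+\chi\ln(1/\phi)\big].$$
Let $\sigma$ indicate that $|Y-\tau|\le|\tau|/2$, and take $\phi=\theta p_\tau+\sigma e^{-|Y-\tau|/(\theta|\tau|)}$. Using $\ln(1/p_\tau)\ge\ln2$ and $1+\log_2(1/\theta)\le1/\theta$, we obtain
$$\frac{H(B_\tau\mid Y)}{\ln(1/p_\tau)}\le\frac1{\ln2}\,\mathbb E\Big[\theta p_\tau+\sigma e^{-|Y-\tau|/(\theta|\tau|)}+\chi\,\frac{|Y-\tau|}{\theta|\tau|}\Big]+\mathbb E\Big[\frac{\chi(1-\sigma)}\theta\Big].$$
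Integrate the four terms against $2|\tau|\,d\tau$, with $X$ and $Y$ fixed.

1. The first gives $\theta V$.
2. In the second, $\sigma=1$ implies $|\tau|\le2|Y|$. The integral is at most $4|Y|\int_{\mathbb R} e^{-|Y-\tau|/(2\theta|Y|)}d\tau=16\theta Y^2$, and it is zero if $Y=0$.
3. The third gives at most $(X-Y)^2/\theta$.
4. In the fourth, $\sigma=0$ implies $|\tau|<2|Y-\tau|$. The integral is at most $2(X-Y)^2/\theta$.

Since $\mathbb EY^2\le(1+\theta)^2V\le\frac94V$, the left side of (2) is at most $(38/\ln2+2)\theta V<60\theta V$. ∎

**Lemma 5.3.** *Let $0<\theta\le1/120$ and $|\mathcal D|\le N$, and let $X$ be a random near point with any distribution. There is a partition of $\mathcal Z$ into at most $N^{1+12000\theta}$ boxes, each labelled with a training point, such that $X$ is within $21r/\theta$ of the label of its box with probability at least $0.98$.*

*Proof.* Let $Y$ be a training point nearest to $X$. Grow a decision tree as follows. At each node, condition on $X$ reaching that node. Split the node if some guard has a nonconstant outcome $B$ with $H(B\mid Y)\le60\theta H(B)$. The process ends because $\mathcal Z$ is finite. Let $\Lambda$ be the leaf reached by $X$.

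*Few leaves matter.* Sum the splitting inequalities, weighted by the probabilities of their nodes. By the chain rule,
$$H(\Lambda\mid Y)\le60\theta H(\Lambda)\le60\theta\big(\ln N+H(\Lambda\mid Y)\big).$$
Thus $H(\Lambda\mid Y)\le120\theta\ln N$. Call a leaf $\lambda$ *popular* if $\Pr[\Lambda=\lambda\mid Y=y]\ge N^{-12000\theta}$ for some $y$. There are at most $N^{1+12000\theta}$ popular leaves. Markov's inequality, applied to $-\ln\Pr[\Lambda\mid Y]$, shows that $\Lambda$ is popular with probability at least $0.99$.

*Leaves are concentrated.* Let $m_\lambda$ be a coordinatewise median of $X$ at the leaf $\lambda$. No split is available there, and $H(B\mid Y)\le H(B\mid Y_i)$ for every $i$. Applying Lemma 5.2 to each coordinate, shifted by its median, gives
$$\mathbb E\big[\|X-m_\lambda\|^2\mid\Lambda=\lambda\big]\le\theta^{-2}\,\mathbb E\big[\|X-Y\|^2\mid\Lambda=\lambda\big]\le r^2/\theta^2 .$$
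Hence $\|X-m_\Lambda\|\le10r/\theta$ with probability at least $0.99$. Label $\lambda$ with a training point nearest to $m_\lambda$. On the event just described, the label is within $10r/\theta+r$ of $m_\Lambda$, and so within $21r/\theta$ of $X$.

Finally, whenever a split has popular leaves on only one side, replace it by the subtree on that side. The resulting tree partitions $\mathcal Z$ into one box per popular leaf. Each box contains its leaf and inherits its label. ∎

### 5.3 The Complete Summary

**Theorem 5.4.** *Let $0<\theta\le1/120$ and $C\ge105J\sqrt A/\theta$. For every $\mathcal D$ with at most $N$ points and every $r>0$, there is a random family of at most*
$$6d\,W\,N^{1+12000\theta}$$
*cavities that always prunes every far point, and prunes each near point with probability at most $0.04$. With any product utility, it is a $C$-approximate summary.*

*Proof.* Consider the finite game in which one player picks a near point, and the other picks a family of cavities of the stated size that prunes all far points. By the minimax theorem, it suffices to find, for each random near point $X$, one such family that prunes $X$ with probability at most $0.04$.

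Take the partition from Lemma 5.3. For each part, apply Lemma 5.1 around its label with $\rho=21r/\theta$, and intersect the resulting boxes with the part. Every survivor is within $5J\sqrt A\rho\le Cr$ of a training point. The point $X$ is pruned with probability at most $0.02+0.02$. Fix the random choices so that this bound still holds.

It remains to make the boxes empty. A box with one point removed is a disjoint union of at most $2d$ boxes. So if a box $R$ contains $k$ training points, then $R\setminus\mathcal D$ is a union of at most $1+2dk$ cavities. Replacing $R$ by these cavities adds only training points to the survivors.

Each training point lies in one part, and hence in at most $2W$ boxes. The final count is at most $2W\big(N^{1+12000\theta}+2dN\big)\le6dWN^{1+12000\theta}$. ∎

**Theorem 5.5.** *For every $\varepsilon\in(0,1)$ there is a constant $C_0$ such that, whenever $N\ge2$ and $C_0\le C\le d^{1/C_0}$,*
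$$N\,d^{(1/8-\varepsilon)\log_Cd}\ \le\ s(N,d,C)\ \le\ N^{1+\varepsilon}\,d^{(1/8+\varepsilon)\log_Cd}.$$

*Proof.* A large $C_0$ forces $d$ to be large, so the lower bound follows from Theorem 3.5.

For the upper bound, apply Theorem 5.4 with $\theta=\varepsilon/12000$, $J=\lceil1/\varepsilon\rceil$ and $A=(C\theta/(105J))^2$. Then $\ln A=2\ln C-O_\varepsilon(1)$. For large $C_0$ we have $A\ge2$ and $800JA^2\le C^5\le d^{5/C_0}$. Consequently
$$\ln(6dW)\le\frac2{C_0}\cdot\frac{\ln^2d}{\ln C}+\frac{(1+\varepsilon+5/C_0)^2\ln^2d}{8\ln C-O_\varepsilon(1)}\le\Big(\frac18+\varepsilon\Big)\frac{\ln^2d}{\ln C}$$
once $C_0$ is large enough. ∎

The function $s(N,d,C)$ is nonincreasing in $C$. It follows that, as $d\to\infty$, size polynomial in $N$ and $d$ is achievable exactly when $C\ge d^{\Omega(1)}$.

When $N$ is much larger than $d$, other parameters are preferable. For $C$ above an absolute constant, taking $J=1$, $A=2$ and $\theta=149/C$ gives
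$$s(N,d,C)\le N^{1+O(1/C)}\,d^{O(\log d)}.\tag{3}$$

## 6 Extension to Multi-class Ensembles

In the multi-class definition of Varshney et al., two specified classes must each beat all other classes by a raw margin $\eta$, one at each member of the pair. Our bounds hold for this definition whenever $\eta>0$.

Theorem 5.4 makes no reference to the ensemble, so it applies as stated. For the lower bounds, give the first class the score in Lemma 3.2 with $\delta=\eta$. Give the second class score $0$, and give every other class a sufficiently negative constant score. The counterexamples form the same slab, and the remaining proofs are unchanged.

## 7 Conclusion

A constant-factor distance guarantee from clause summaries requires $d^{\Omega(\log d)}$ clauses per training point in the worst case, whatever product utility accompanies them. For large subpolynomial factors we have determined the cost, including the leading constant in the exponent.

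These lower bounds concern summaries chosen before the leaf values are seen. They do not apply to clauses generated during the search or to other kinds of constraints. For instance, the squared distance from a region to a training point is linear in the MILP's predicate variables. So $N$ selector variables and $O(N)$ linear constraints can impose a distance bound exactly.

Two questions remain open. For large fixed $C$ and $d=\lceil10\log_2N\rceil$, Theorem 3.6 and (3) place the exponent of $N$ between $1+\Omega(1/C^2)$ and $1+O(1/C)$, and we do not know its true order. Our construction also relies on minimax, and we have not shown how to sample it in time comparable to its size.
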